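# Learning functions with bounded variation from a few bits per label

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much of each label an algorithm must see in order to learn $\mathcal F_{\rm BV}$, the class of functions into $[0,1]$ whose total variation is at most 1. If the algorithm may ask for $b$ bits about each label, then the optimal expected absolute error after $m$ random examples is $\Theta\left(\frac1m\left(1+\frac{\log\log m}{b}\right)\right)$. Thus $\Theta(\log\log m)$ bits per label are necessary and sufficient to keep the $1/m$ rate achieved with exact labels. The PAC sample complexity is $\Theta\left(\frac1\epsilon\left(\frac1b\log\log\frac1\epsilon+\log\frac1\delta\right)\right)$.

For an algorithm that guesses each label and is told only whether it guessed too high, the optimal total loss over $m$ trials is $\Theta(\log m)$, as with exact labels. However, the best loss that can be guaranteed on every trial $t$ is $\Theta\left(\frac{\log t}{t\log\log t}\right)$. For monotone targets, and for agnostic learning, one bit per label costs only a constant factor. All of our algorithms run in polynomial time.

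*Key words:* Computational learning theory, bounded variation, directional feedback, contextual search, sample complexity.

## 1 Introduction

Long [7] gave algorithms that learn $\mathcal F_{\rm BV}$ under the absolute loss from an optimal number of examples, up to constant factors, in the agnostic, prediction and PAC models. Those algorithms read their labels exactly. Yet the derivative of the loss $|\hat y-y|$ depends only on whether $\hat y$ is too high or too low. In this paper, we ask whether that one bit is enough and, where it is not, how many bits are needed.

A *$b$-bit algorithm* receives random points $x_1,x_2,\dots$ one at a time. After seeing $x_t$, it divides the range into at most $2^b$ intervals and is told which one contains the label $y_t$. When $b=1$, it makes a guess $q_t$ and is told whether $y_t\ge q_t$.

In the agnostic model, one bit is enough. We show that $O\left(\frac1{\epsilon^2}\log\frac1\delta\right)$ examples suffice, which matches the lower bound for exact labels [7]. The proof combines two known ideas: treating the answers as stochastic gradients [3], and chaining on-line algorithms along a tree [5].

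In the prediction model, the labels are the values of an unknown $f\in\mathcal F_{\rm BV}$, and exact labels allow an expected error of $\Theta(1/m)$ [7,11]. Rounding the labels before passing them to Long's algorithm keeps this rate with about $\log_2 m$ bits per label. We know of no better earlier bound. Our main result is that the optimal error of a $b$-bit algorithm is
$$\Theta\left(\frac1m\left(1+\frac{\log\log m}{b}\right)\right),$$
uniformly in $b$ (Theorems 11 and 15). So exponentially fewer bits suffice, but no constant number does. The lower bound holds even if the distribution is known and the $b$ bits are arbitrary functions of the label. The difficulty lies in finding the orders of magnitude of many small bumps.

Monotone functions have no bumps, and for them one bit gives error at most $16/m$ (Proposition 1). Every member of $\mathcal F_{\rm BV}$ is a difference of two monotone functions, and with exact labels the two classes have the same rate. One-bit feedback separates them.

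One may also charge the algorithm $|q_t-y_t|$ for each guess. With adversarial $x_t$, this problem has been studied as learning with directional feedback [1] and as contextual search. Sakaue [13] gives optimal bounds for linear functions. Liu, Paes Leme and Schneider [6] bound the total loss for classes of finite covering dimension in the supremum norm. The closest earlier result is that of Mao, Paes Leme and Schneider [8], who obtain total loss $O(\log m)$ for Lipschitz functions on an interval. None of these results covers $\mathcal F_{\rm BV}$, which has no finite covers at small scales, and for which adversarial points force linear loss.

For random points, we obtain expected total loss $O(\log m)$ (Theorem 8), which is optimal even with exact labels. With exact labels, this bound follows by summing a bound of $O(1/t)$ for trial $t$. With one bit it cannot be obtained that way: the best bound that holds on every trial is $\Theta\left(\frac{\log t}{t\log\log t}\right)$ (Theorems 12 and 16). The price of one-bit feedback therefore depends on what is scored.

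| Quantity scored | Exact labels | One bit per label |
|---|---|---|
| Total loss over $m$ trials | $\log m$ | $\log m$ |
| Error after $m$ trials | $\frac1m$ | $\frac{\log\log m}{m}$ |
| Loss on trial $t$, for all $t$ at once | $\frac1t$ | $\frac{\log t}{t\log\log t}$ |

In the PAC model, we show that the sample complexity is $\Theta\left(\frac1\epsilon\left(\frac1b\log\log\frac1\epsilon+\log\frac1\delta\right)\right)$ (Theorems 13 and 15). The transformation used in [7] would multiply the costs of the two logarithmic terms, so we give a direct analysis.

## 2 Preliminaries

We write $\log$ for the logarithm to base 2. All constants hidden by asymptotic notation are absolute. Running times count arithmetic operations, comparisons, exponentials and logarithms of real numbers.

Let $\mathcal F_{\rm BV}$ consist of the functions $f:\mathbf R\to[0,1]$ satisfying $\sum_i|f(z_{i+1})-f(z_i)|\le1$ for every finite increasing sequence $(z_i)$.

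Examples $(x_t,y_t)$ are drawn independently from a distribution $P$ on $\mathbf R\times[0,1]$. On trial $t$, a $b$-bit algorithm sees $x_t$, chooses at most $2^b-1$ thresholds, and is told for each threshold $q$ whether $y_t\ge q$. It may be randomized. After $m$ trials it outputs a hypothesis $h$, whose error is $\mathbf{er}(h)=\int|h(x)-y|\,dP(x,y)$. Except in Section 3, $y_t=f(x_t)$ for a target $f\in\mathcal F_{\rm BV}$.

When $b=1$, we call the threshold $q_t$ a *guess* and call $|q_t-y_t|$ the *loss* on trial $t$. A guess outside $[0,1]$ has a known answer, and moving it into $[0,1]$ reduces its loss. It therefore makes no difference whether such guesses are allowed. Hypotheses are always truncated to $[0,1]$.

Call an algorithm *order-based* if it accesses the $x_t$ only by comparing them, and its hypotheses are constant between consecutive sample points.

**Lemma 1** *An error or loss bound achieved by an order-based algorithm when the $x_t$ are uniform on $(0,1)$ can be achieved for every distribution of the $x_t$, with polynomial overhead. This holds for $\mathcal F_{\rm BV}$, including in the agnostic model, and for the nondecreasing functions.*

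**Proof:** See Appendix A. □

All of our algorithms are order-based, so from now on the domain is $(0,1)$ and the $x_t$ are uniform.

Let $\operatorname{osc}(I)=\sup_If-\inf_If$, and let $v(x)$ be the variation of $f$ on $(0,x]$. The Stieltjes measure of $v$ has mass at most 1. Adding mass if necessary, we obtain a probability measure $\mu$ on $(0,1)$ such that
$$\operatorname{osc}(I)\le\mu(I)\quad\text{for every open interval }I.\tag{1}$$

We will use the following Chernoff bounds. A sum of independent $[0,1]$-valued variables with total mean $s$ is below $s/2$ with probability at most $e^{-s/8}$, and above $2s$ with probability at most $e^{-s/3}$.

## 3 Agnostic learning

In this section, the conditional distribution of $y$ given $x$ is arbitrary. We need two known lemmas.

**Lemma 2 ([16])** *Let $\eta>0$ and $p_1\in[0,1]$, and let $p_{t+1}$ be the point of $[0,1]$ nearest to $p_t-\eta z_t$, where the $z_t$ are real. Then for all $p\in[0,1]$,*
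$$\sum_tz_t(p_t-p)\le\frac1{2\eta}+\frac\eta2\sum_tz_t^2 .$$

**Lemma 3 ([10])** *The empirical distribution function of $n$ independent draws differs somewhere from the true distribution function by more than $\alpha$ with probability at most $2e^{-2n\alpha^2}$.*

Partition $(0,1)$ into $2^d$ intervals, and arrange them in order as the leaves of a complete binary tree. Identify each node with the union of its leaves.

**Lemma 4** *Suppose that each node at depth $j$ contains at most $5n2^{-j}$ of $x_1,\dots,x_n$, for $0\le j\le d$. There is a polynomial-time rule that chooses $g_t:(0,1)\to[0,1]$ before seeing $x_t$ and $\sigma_t\in\{-1,1\}$ and ensures, for every nondecreasing $g:(0,1)\to[0,1]$, that*
$$\sum_{t=1}^n\sigma_t\big(g_t(x_t)-g(x_t)\big)\le11\sqrt n+5n2^{-d}.$$

**Proof:** For a leaf $I$, let $g_I$ be the indicator of $I$ together with everything to its right. For a node $I$ with children $I_0$ and $I_1$, maintain a number $p_I\in[0,1]$ and let $g_I=p_Ig_{I_0}+(1-p_I)g_{I_1}$. Let $g_t$ be the current function at the root.

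At a node $I$ of depth $j$, update $p_I$ as in Lemma 2, using $\eta=\sqrt{2^j/n}$ and $z_t=\sigma_t(g_{I_0}(x_t)-g_{I_1}(x_t))$. We have $|z_t|\le1$, and $z_t=0$ unless $x_t\in I$. Taking $p=0$ and $p=1$ shows that $\sum_t\sigma_tg_I(x_t)$ exceeds the corresponding sum for either child by at most $3\sqrt{n2^{-j}}$. Adding along a path, the sum for the root exceeds that for any leaf by at most $11\sqrt n$. The same then holds for any convex combination of leaf functions.

One such combination is the function $\tilde g$ that equals 1 on the last leaf and $\sup_Ig$ on each other leaf $I$. The numbers $\sup_I(\tilde g-g)$ sum to at most 1 over the leaves, so $\sum_t|\tilde g(x_t)-g(x_t)|\le5n2^{-d}$. □

**Theorem 5** *For $0<\epsilon,\delta\le1/2$, a polynomial-time one-bit algorithm uses $O\left(\frac1{\epsilon^2}\log\frac1\delta\right)$ examples and, with probability at least $1-\delta$, outputs $h$ with $\mathbf{er}(h)\le\inf_{f\in\mathcal F_{\rm BV}}\mathbf{er}(f)+\epsilon$.*

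**Proof:** Let $d=\lceil\log(52/\epsilon)\rceil$ and $n=4^d\lceil\ln(8/\delta)\rceil$. Use the first $n$ points to form $2^d$ leaves containing equally many of them, and number the next $n$ trials $1,\dots,n$. Apply Lemma 3 to both samples with $\alpha=2^{-d}$. With probability at least $1-\delta/2$, the two empirical frequencies of every interval differ by at most $4\alpha$, so the hypothesis of Lemma 4 holds.

Run two copies of the rule of Lemma 4, producing $g_t$ and $g'_t$. Put $h_t=2g_t-g_t'$ and guess $q_t=h_t(x_t)$. Set $\sigma_t=-1$ if $y_t\ge q_t$, and $\sigma_t=1$ otherwise. Give $\sigma_t$ to the first copy and $-\sigma_t$ to the second.

Fix $f\in\mathcal F_{\rm BV}$ with error within $2^{-d}$ of the infimum. Then $f=2g-g'$, where $g=(f+v)/2$ and $g'=v$ are nondecreasing and $[0,1]$-valued. Let $X_t=|q_t-y_t|-|f(x_t)-y_t|\in[-1,2]$. Since $X_t\le\sigma_t(q_t-f(x_t))$ and $\sqrt n\le n2^{-d}$, Lemma 4 gives $\sum_tX_t\le48n2^{-d}$.

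Given the past, $X_t$ has mean $\mathbf{er}(h_t)-\mathbf{er}(f)$. By the Hoeffding–Azuma inequality, the sum of these means exceeds $\sum_tX_t$ by more than $3n2^{-d}$ with probability at most $e^{-2n4^{-d}}\le\delta/2$. Output the average of the $h_t$. By convexity, with probability at least $1-\delta$ its error exceeds the infimum by at most $52\cdot2^{-d}\le\epsilon$. □

## 4 Total loss

The points seen before trial $t$ divide $(0,1)$ into open intervals, which we call *gaps*. Let $I_t$ be the gap containing $x_t$. We will bound the total loss in terms of $\sum_t\operatorname{osc}(I_t)$.

Our potential function averages over ways of covering the graph of $f$ with rectangles. It borrows its recursive form from context-tree weighting [15], and its use of a different temperature at each scale from chaining and nested exponential weights [5,9].

Maintain a tree with root $(0,1)$. On trial $t$, the gap $I_t$ is *split*: it receives three children, namely $\{x_t\}$ and the two new gaps.

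Let $\gamma$ be the largest power of 2 that is at most $1/m$. A *window* is an interval $[a,a+w)\subseteq[0,2)$ with $w\in\{2,1,\frac12,\dots,\gamma\}$ and $a$ a multiple of $w/2$. If $w>\gamma$, its three *subwindows* have length $w/2$ and begin at $a$, $a+w/4$ and $a+w/2$. Any subset of the window with diameter less than $w/4$ lies in a subwindow.

Each trial $t$ will assign a *reward* $r_t(J)\in[-\infty,\infty)$ to every window $J$ of length $\gamma$. For a node $I$ and a window $J$, define $U(I,J)$ recursively.

- If $I$ is an unsplit gap, then $U(I,J)=0$.
- If $I=\{x_t\}$ and $|J|=\gamma$, then $U(I,J)=r_t(J)$.
- Otherwise, form a list of *options*. If $|J|>\gamma$, include $U(I,J')$ for each subwindow $J'$. If $I$ has children, include the sum of $U(I',J)$ over its children $I'$. If the options are $u_1,\dots,u_s$, set
$$U(I,J)=|J|\log\Big(\frac1s\sum_{i=1}^s2^{u_i/|J|}\Big).\tag{2}$$

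Since $s\le4$, the value (2) is at least $u_i-2|J|$ for every $i$. The *potential* is $\Phi=U((0,1),[0,2))$. It is initially 0, and splitting $I_t$ with the provisional reward $r_t\equiv0$ leaves it unchanged.

For a guess $q$, let $r_q^+(J)=\operatorname{dist}(q,J)$ if $J$ meets $[q,\infty)$, and $r_q^+(J)=-\infty$ otherwise. Define $r_q^-$ in the same way using $(-\infty,q)$. After guessing $q_t$, the algorithm replaces the provisional reward with $r^+_{q_t}$ if $y_t\ge q_t$, and with $r^-_{q_t}$ otherwise.

**Lemma 6** *Whatever the guesses, after any number of trials up to $m$,*
$$\Phi\ge\sum_t|q_t-y_t|-40\sum_t\operatorname{osc}(I_t)-19 .$$

**Proof:** We show by induction along the recursion that, whenever $f(I)\subseteq J$,
$$U(I,J)\ge\sum_{t:x_t\in I}\big(|q_t-y_t|-\gamma\big)-\sum_{t:I_t\subseteq I}\big(40\operatorname{osc}(I_t)+10\gamma\big)-4|J|.\tag{3}$$
For an unsplit gap, both sums are empty. If $I=\{x_t\}$ and $|J|=\gamma$, then $y_t\in J$, so $r_t(J)=\operatorname{dist}(q_t,J)\ge|q_t-y_t|-\gamma$.

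In the remaining cases, suppose first that a subwindow $J'$ contains $f(I)$. Then $U(I,J)\ge U(I,J')-2|J|$, and (3) follows because $4|J'|+2|J|=4|J|$.

If there is no such subwindow, then $I$ is a split gap, and either $|J|=\gamma$ or $\operatorname{osc}(I)\ge|J|/4$. Use the option that sums over the three children. The terms involving $|J|$ amount to
$$3\cdot4|J|+2|J|\le4|J|+40\operatorname{osc}(I)+10\gamma .$$
The last two terms are the contribution of $I$ itself to the second sum in (3).

Finally, apply (3) to the root, using $\gamma m\le1$. □

In particular, $\Phi$ is always finite. Call a reward *safe* if substituting it for the provisional reward does not increase $\Phi$. Call the multiples of $\gamma/2$ in $[0,2]$ *grid points*.

**Lemma 7** *On each trial, there is a grid point $q$ for which both $r_q^+$ and $r_q^-$ are safe.*

**Proof:** Suppose that $x_t\in I$. Each option for $(I,J)$ involves exactly one node containing $x_t$. Induction using (2) therefore gives the following fact.

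$(\ast)$ If the new reward is at most $\rho\in[-\infty,\infty)$ on all shortest windows inside $J$, then the new value of $U(I,J)$ is at most the old value plus $\rho$.

In particular, values equal to $-\infty$ remain so.

Let $q<q'$ be consecutive grid points. We first show that at least one of $r_q^+$ and $r_{q'}^-$ is safe. Write $\Delta^+$ and $\Delta^-$ for the changes that these two rewards cause in a finite quantity. We claim that if $x_t\in I$, $[q,q')\subseteq J$ and $U(I,J)$ is finite, then the changes in $U(I,J)$ satisfy
$$2^{\Delta^+/|J|}+2^{\Delta^-/|J|}\le2.\tag{4}$$

If $I=\{x_t\}$ and $|J|=\gamma$, both changes are 0. Otherwise, by (2), the left side of (4) is a weighted average of the same expression over the finite options, with weights proportional to $2^{u_i/|J|}$. So it suffices to check each option.

- For the sum over the children, only the child containing $x_t$ changes, and the inductive hypothesis applies.
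- For a subwindow containing $[q,q')$, the inductive hypothesis says that the squares of the two terms sum to at most 2. Hence the terms themselves sum to at most 2.
- Any other subwindow lies entirely above or entirely below $[q,q')$. Inside it, one of the two rewards is identically $-\infty$ and the other is at most $|J|$. By $(\ast)$, one term is 0 and the other is at most 2.

This proves (4). At the root, (4) implies that $\min\{\Delta^+,\Delta^-\}\le0$.

The rewards $r_2^+$ and $r_0^-$ are identically $-\infty$, so they are safe. Let $q$ be the least grid point for which $r_q^+$ is safe. If $q=0$, we are done. If not, $r^+_{q-\gamma/2}$ is unsafe, so $r_q^-$ is safe. □

Let $A^{\rm on}$ be the algorithm that guesses the least grid point $q$ for which $r_q^+$ is safe. There are $O(m)$ nodes, windows and grid points, so it runs in polynomial time. Its guess depends on $x_t$ only through $I_t$.

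**Theorem 8** *On any $m$ distinct points, the total loss of $A^{\rm on}$ is at most $19+40W$, where $W=\sum_t\operatorname{osc}(I_t)$. For random points and $f\in\mathcal F_{\rm BV}$, we have $\mathbf E\,2^W\le(m+1)^2$, so the expected total loss is at most $19+80\log(m+1)$.*

**Proof:** By the proof of Lemma 7, $\Phi$ never exceeds 0. The first claim now follows from Lemma 6.

Let $Z(\theta)$ count the trials with $\theta\in I_t$. By (1), $W\le\int Z(\theta)\,d\mu(\theta)$. For fixed $\theta$, trial $t$ is counted when $x_t$ is closer to $\theta$ than all earlier points on the same side. Condition on the side of each point. These events are then independent, and the event for the $i$th point on a side has probability $1/i$. Since $\prod_{i=1}^m(1+1/i)=m+1$, we get $\mathbf E\,2^{Z(\theta)}\le(m+1)^2$. Jensen's inequality gives both remaining claims. □

## 5 The prediction model

We first treat monotone targets, for which bisection is enough.

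**Proposition 1** *A polynomial-time one-bit algorithm learns every nondecreasing $[0,1]$-valued target with expected error at most $16/(m+32)$ after $m$ trials.*

**Proof:** Maintain nondecreasing bounds $\ell\le f\le u$, initially 0 and 1, and use $(\ell+u)/2$ both to guess and as the hypothesis. After guessing $q$ at $x$, replace $\ell$ by $\max\{\ell,q\}$ on $[x,1)$ if $f(x)\ge q$. Otherwise, replace $u$ by $\min\{u,q\}$ on $(0,x]$. The error is at most $A/2$, where $A=\int_0^1(u-\ell)$.

Extend $\ell$ by 1 to the right and $u$ by 0 to the left, and let $s=A/8$. One answer reduces $A$ by at least $s(q-\ell(x+s))$, and the other by at least $s(u(x-s)-q)$. Both quantities are at least
$$s\left(\frac{u(x)-\ell(x)}2-\big(\ell(x+s)-\ell(x)\big)-\big(u(x)-u(x-s)\big)\right).$$
Integrating over $x$, the expected reduction is at least $s(A/2-2s)=A^2/32$.

By Jensen's inequality, the expected area $a_t$ after $t$ trials satisfies $a_{t+1}\le a_t-a_t^2/32$. Thus $1/a_{t+1}\ge1/a_t+1/32$, and $a_m\le32/(m+32)$. □

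For $\mathcal F_{\rm BV}$, we use a procedure called *Refine*, which spends $2n$ trials improving a given hypothesis $h_0$. It estimates $f-h_0$ locally, to within a small relative error. Choose an integer $\lambda\ge\max\{2,1+\log n\}$, and let
$$G=\{0\}\cup\left\{\pm\tfrac1n(1+\lambda^{-2})^j:0\le j\le\lambda^3\right\}.$$
The largest element of $G$ is at least $2^\lambda/n\ge2$. Let $N=|G|-1=2\lambda^3+2$. The procedure also has a search length $k=O(\lambda)$, specified below. Put $K=6k$, and assume that $n\ge2K$.

**Cells.** Call the first $n$ points *markers*. Cut $(0,1)$ at the markers of ranks $K,2K,\dots,(\lfloor n/K\rfloor-1)K$, obtaining open intervals called *cells*. For a cell $C$, let $c_C$ and $\rho_C$ be the averages of $h_0$ and of $|h_0-f|$ over the markers in $C$. Let $S$ be the sum of $|h_0-f|$ over all markers. Each cell contains at least $K-1\ge k$ markers, so
$$k\sum_C\rho_C\le S,\qquad \mathbf E S=n\,\mathbf{er}(h_0),\qquad \sup_C|f-c_C|\le\rho_C+\operatorname{osc}(C).\tag{5}$$

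**Searches.** Call the next $n$ points *probes*. Each cell $C$ uses its probes to search the elements $p_0<\dots<p_N$ of $c_C+G$. It keeps indices $i<j$, initially $0$ and $N$, and asks only about thresholds $p_l$ with $i<l<j$. The answer $y_t\ge p_l$ raises $i$ to at least $l$, and the opposite answer lowers $j$ to at most $l$. Different probes may have different labels, but we always have
$$p_i\le\sup_Cf\quad\text{and}\quad p_j\ge\inf_Cf.\tag{6}$$
We require a search rule that reaches $j=i+1$ within $k$ probes.

**Output.** A cell is *full* if it receives at least $k$ probes. There are at most $n/K$ cells, so some cell is full. Attach every other cell to the nearest full cell on its left, or to the first full cell if there is none on its left. Restoring the interior cuts, we obtain open intervals called *blocks*, each containing exactly one full cell. On each block, the new hypothesis $h$ equals the final $p_i$ of that cell.

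Let $\beta(\theta)$ be the length of the block containing $\theta$, or 0 if there is none.

**Lemma 9** *For every $\theta\in(0,1)$, $\mathbf E\,e^{n\beta(\theta)/96}\le19e^{2k}$.*

**Proof:** Fix $s\ge4K$. Call a subinterval of $(0,1)$ of length $s/n$ *typical* if it contains between $s/2$ and $2s$ markers and at least $s/2$ probes. A fixed interval fails to be typical with probability at most $3e^{-s/8}$.

Any $2K$ consecutive markers include a cut, so a typical interval contains a cut. It also meets at most $2s/K+2\le3s/K$ cells. One of these receives at least $K/6=k$ probes, and so is full.

If $\beta(\theta)>6s/n$, then the block contains $(\theta-3s/n,\theta)$ or $(\theta,\theta+3s/n)$. Divide that interval into thirds. If all three were typical, the outer two would meet distinct full cells, both in the same block, which is impossible. Hence $Y=n\beta(\theta)/6$ satisfies $\Pr(Y>s)\le18e^{-s/8}$, and
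$$\mathbf E\,e^{Y/16}\le e^{K/4}+\frac{18}{16}\int_{4K}^\infty e^{-s/16}\,ds\le19e^{2k}.\qquad\square$$

**Lemma 10** *There is a random variable $T\ge0$ with $\mathbf E\,e^T\le19e^{2k}$ such that, with probability at least $1-2^{-\lambda}$,*
$$\mathbf{er}(h)=O\left(\frac{1+T+S/\lambda}{n}\right).$$
*Consequently, $\mathbf E\,\mathbf{er}(h)=O\big(k/n+\mathbf{er}(h_0)/\lambda\big)$.*

**Proof:** Let $B$ be a block with full cell $C$. By (6), the final interval $[p_i,p_{i+1}]$ contains some $z\in[\inf_Cf,\sup_Cf]$. By the spacing of $G$ and (5),
$$p_{i+1}-p_i\le\frac1n+\frac{|z-c_C|}{\lambda^2}\le\frac1n+\frac{\rho_C}{\lambda^2}+\operatorname{osc}(B).$$
For $x\in B$, we also have $|f(x)-z|\le\operatorname{osc}(B)$. Integrating, and using (1) and (5), we get
$$\mathbf{er}(h)\le\frac1n+2\int\beta(\theta)\,d\mu(\theta)+\frac S{\lambda^2}\max_\theta\beta(\theta).$$

Let $T=\frac n{96}\int\beta\,d\mu$. The bound on $\mathbf E\,e^T$ follows from Lemma 9 and Jensen's inequality.

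Every block longer than $1/n$ contains a multiple of $1/n$. By Lemma 9, Markov's inequality and a union bound,
$$\Pr\left(\max_\theta\beta(\theta)>\frac{96}{n}(2k+2\lambda+3)\right)\le ne^{-2\lambda}\le2^{-\lambda}.$$
Since $k=O(\lambda)$, this proves the first claim. For the second, use $\mathbf ET\le2k+3$, (5), $2^{-\lambda}\le1/n$ and $\mathbf{er}(h)\le1$. □

**Theorem 11** *For every $b\ge1$, a polynomial-time $b$-bit algorithm learns $\mathcal F_{\rm BV}$ from $m$ examples with expected error $O\left(\frac1m\left(1+\frac{\log\log m}b\right)\right)$.*

**Proof:** We may assume that $m$ is large. Let $n=\lfloor m/3\rfloor$ and $\lambda=1+\lceil\log n\rceil$. Run $A^{\rm on}$ for $n$ trials. Let $g_t(x)$ be the guess that it would make on trial $t$ if $x_t=x$, truncated to $[0,1]$, and let $h_0$ be the average of $g_1,\dots,g_n$. By convexity and Theorem 8, $\mathbf E\,\mathbf{er}(h_0)=O(\lambda/n)$.

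Now run Refine, letting each probe divide the current range of indices into at most $2^b$ nearly equal parts. This reduces $j-i$ to at most $\lceil(j-i)/2^b\rceil$, so we may take $k=\lceil(\log N)/b\rceil$. Lemma 10 bounds the expected error by $O(k/n)$, and $\log N=O(\log\log m)$. □

This algorithm makes some very inaccurate guesses while it searches. To do well on every trial, we instead search outward from the center, as in unbounded search [2].

**Theorem 12** *A polynomial-time one-bit algorithm satisfies $\mathbf E|q_t-y_t|=O\left(\frac{\log t}{t\log\log t}\right)$ for all $t\ge4$ and all $f\in\mathcal F_{\rm BV}$.*

**Proof:** Let $w=\lfloor\frac12\lambda^2\ln\lambda\rfloor$, so that $(1+\lambda^{-2})^w\le\sqrt\lambda$. Use the following search rule in Refine. First guess $c_C$. Then, while $j-i>w$, guess $p_{i+w}$ if the first label was at least $c_C$, and $p_{j-w}$ if it was not. Once $j-i\le w$, bisect. We may take
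$$k=1+\lceil(\lambda^3+1)/w\rceil+\lceil\log w\rceil=\Theta(\lambda/\log\lambda).$$
On trials not used by a search, guess $h_0(x_t)$.

Put $\Gamma_C=\rho_C+\operatorname{osc}(C)+1/n$. The first guess in $C$, and each outward guess that gets the same answer as the first, lies between $c_C$ and the current label. By (5), such a guess is within $\Gamma_C$ of both.

There are at most $1+\lceil\log w\rceil$ other guesses in the search. Each is at most $w$ indices beyond a guess of the first kind, and hence within $\sqrt\lambda\,\Gamma_C$ of $c_C$. The total loss of the search is therefore
$$O\big((k+\sqrt\lambda\log\lambda)\Gamma_C\big)=O(k\Gamma_C).$$
Summing over cells using (1) and (5), and including the other trials, the expected total loss of Refine is $O(k+n\,\mathbf{er}(h_0))$.

Divide the trials into epochs, where epoch $s$ consists of the trials $4n<t\le8n$ with $n=2^s$. Before a sufficiently large constant epoch, use the zero hypothesis. In each later epoch, apply Refine with $\lambda=s+1$ to the current hypothesis. Start it after a delay drawn uniformly from $\{0,\dots,2n-1\}$. On the other trials of the epoch, guess with the current hypothesis, and adopt the new one when the epoch ends.

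Let $e_s$ be the expected error of the hypothesis at the start of epoch $s$. By Lemma 10,
$$e_{s+1}\le O\left(\frac{s}{2^s\log s}\right)+\frac{e_s}4,$$
so $e_s=O\left(\frac{s}{2^s\log s}\right)$. A fixed trial of the epoch coincides with any given step of Refine with probability at most $1/(2n)$. Its expected loss is thus at most $e_s+O(k+ne_s)/(2n)=O\left(\frac{s}{2^s\log s}\right)$. □

## 6 The PAC model

An algorithm *$(\epsilon,\delta)$-PAC learns* $\mathcal F_{\rm BV}$ if, for every target and distribution, $\mathbf{er}(h)\le\epsilon$ with probability at least $1-\delta$. We assume that $\epsilon$ and $\delta$ are below a small absolute constant. The first step below is a standard conversion of an on-line bound (see [4]).

**Theorem 13** *A polynomial-time $b$-bit algorithm $(\epsilon,\delta)$-PAC learns $\mathcal F_{\rm BV}$ using $O\left(\frac1\epsilon\left(\frac1b\log\log\frac1\epsilon+\log\frac1\delta\right)\right)$ examples.*

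**Proof:** Use the algorithm of Theorem 11 with $\lambda=1+\lceil\log(n/\delta)\rceil$. We claim that, with probability at least $1-5\delta$,
$$\mathbf{er}(h)=O\left(\frac{k+\log(1/\delta)}n\right).\tag{7}$$
If $n<2K$, then any hypothesis satisfies (7), so assume otherwise.

Let $\ell_t=|g_t(x_t)-y_t|\in[0,1]$. By Theorem 8 and Markov's inequality, $\sum_{t\le n}\ell_t=O(\lambda)$ except with probability $\delta$.

Given the past, the mean of $2^{-\ell_t}$ is at most $1-\mathbf{er}(g_t)/2\le2^{-\mathbf{er}(g_t)/2}$. Hence $\mathbf E\,2^{\sum_t(\mathbf{er}(g_t)/2-\ell_t)}\le1$. Except with a further probability $\delta$,
$$n\,\mathbf{er}(h_0)\le\sum_t\mathbf{er}(g_t)\le2\sum_t\ell_t+2\log\frac1\delta=O(\lambda).$$

Given $h_0$, we have $\mathbf E\,2^S\le(1+\mathbf{er}(h_0))^n$, so $S=O(\lambda)$ except with a further probability $\delta$. Similarly, $T\le2k+\ln(19/\delta)$ except with probability $\delta$. Since $2^{-\lambda}\le\delta$, Lemma 10 gives (7).

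Finally, $k=O\left(\frac1b\log\log m+\log\frac1\delta\right)$. Replace $\delta$ by $\delta/5$ and solve for $m$. □

## 7 Lower bounds

All bounds in this section hold for the uniform distribution. The first is a version of known bounds for exact labels [11,14].

**Proposition 2** *Even with exact labels and nondecreasing targets, the worst-case expected error after $m$ trials is $\Omega(1/m)$, the worst-case expected total loss is $\Omega(\log m)$, and PAC learning requires $\Omega\left(\frac1\epsilon\log\frac1\delta\right)$ examples.*

**Proof:** Let $f$ be the indicator of $[\theta,1)$, with $\theta$ uniform. After $t$ examples, $\theta$ is conditionally uniform on a gap of expected length $2/(t+2)$. Every hypothesis has conditional expected error at least a quarter of the length of this gap. This proves the first two claims.

For the third, the zero function and the indicator of $[1-4\epsilon,1)$ produce identical labels with probability $(1-4\epsilon)^m$. No hypothesis is within $\epsilon$ of both, so $(1-4\epsilon)^m\le2\delta$. □

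The remaining bounds use a random target with bumps of many heights. Let $n$ be large, and divide $(0,1)$ into $n$ equal *bins*. Let $L=\lfloor\frac14\log n\rfloor$, and let $a_j=4^j/n$ for $1\le j\le L$, so that $a_j\le n^{-1/2}$. The target has the constant value $v_i$ on bin $i$. The $v_i$ are independent, with
$$\Pr(v_i=a_j)=\frac{4^{-j}}{4L}\quad(1\le j\le L),$$
and $v_i=0$ otherwise.

Each height contributes $1/(4Ln)$ to $\mathbf Ev_i$, so $V=\sum_iv_i$ has mean $1/4$. The target belongs to $\mathcal F_{\rm BV}$ whenever $V\le1/2$. Applying a Chernoff bound to $\sqrt n\,V$ gives
$$\Pr(V>1/2)\le e^{-\sqrt n/12}.\tag{8}$$
If $\bar h_i$ denotes the average of $h$ over bin $i$, then $\mathbf{er}(h)\ge\frac1n\sum_i|\bar h_i-v_i|$.

Call a bin *light* if it contains at most $2m/n$ of $x_1,\dots,x_m$. At least half of the bins are light. By *isolating* bin $i$, we mean fixing the algorithm's random choices, the points $x_1,\dots,x_m$, and all heights other than $v_i$.

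Suppose that $Z_1,\dots,Z_n\ge0$ are random variables such that, whenever a light bin $i$ is isolated, $Z_i\ge v_i$ for at least $L/2$ of the choices $v_i=a_j$. Then
$$\mathbf E\sum_iZ_i\ge\frac n2\cdot\frac L2\cdot\frac1{4Ln}=\frac1{16}.\tag{9}$$

**Lemma 14** *Let $n$ be sufficiently large, and let $m\le\frac{n\log\log n}{4b}$. For every $b$-bit algorithm, there is an $f\in\mathcal F_{\rm BV}$ for which $\mathbf{er}(h)>\frac1{64n}$ with probability greater than $\frac1{32}$. This remains true if the algorithm may request any $b$-bit function of each label.*

**Proof:** Isolate a light bin $i$. The entire run is determined by the answers received in that bin, which comprise at most $2bm/n\le\frac12\log\log n$ bits. As $v_i$ varies, $\bar h_i$ therefore takes at most $\sqrt{\log n}\le L/2$ values. The intervals $(a_j/2,3a_j/2)$ are disjoint, so at least $L/2$ of them contain none of these values.

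Let $Z_i=v_i$ if $|\bar h_i-v_i|\ge v_i/2$, and $Z_i=0$ otherwise. Then (9) applies to $Z=\sum_iZ_i$. Also, $Z\le V\le\sqrt n$ and $\mathbf{er}(h)\ge Z/(2n)$.

Let $p$ be the probability that both $V\le1/2$ and $Z>1/32$. By (8) and (9),
$$\frac1{16}\le\frac1{32}+\frac p2+\sqrt n\,e^{-\sqrt n/12},$$
so $p>1/32$ for large $n$. Averaging over the targets with $V\le1/2$ gives the required $f$. □

**Theorem 15** *Every $b$-bit algorithm for $\mathcal F_{\rm BV}$ has worst-case expected error $\Omega\left(\frac1m\left(1+\frac{\log\log m}b\right)\right)$, and needs $\Omega\left(\frac1\epsilon\left(\frac1b\log\log\frac1\epsilon+\log\frac1\delta\right)\right)$ examples to $(\epsilon,\delta)$-PAC learn.*

**Proof:** Proposition 2 supplies the terms that do not involve $b$. For the other terms, apply Lemma 14. For the expected error, take $n=\lceil8bm/\log\log m\rceil$. When $m$ is large, $\log\log n\ge\frac12\log\log m$, so the condition of the lemma holds. For the PAC bound, take $n=\lfloor1/(64\epsilon)\rfloor$. □

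Finally, we show that Theorem 12 is optimal.

**Theorem 16** *Suppose that a one-bit algorithm satisfies $\mathbf E|q_t-y_t|\le R/t$ for all $f\in\mathcal F_{\rm BV}$ and all $t\le m+1$. Then $R=\Omega\left(\frac{\log m}{\log\log m}\right)$.*

**Proof:** We may assume that $m$ is large, that $R\le\log m$, and that all guesses lie in $[0,1]$. Take $n=\lceil50m\log\log m/\log m\rceil$. Then
$$\frac15\log m\le L\le\log m\qquad\text{and}\qquad\frac{2m}n+1\le\frac L{4\log L}.$$
By (8), the expected loss against the random target on each trial $t\le m+1$ is at most $(R+1)/t$. Let $h(x)$ be the guess that the algorithm would make on trial $m+1$ at $x$.

Isolate a light bin $i$, and consider the run with $v_i=1$, in which no guess in that bin is too high. Let $g_1,\dots,g_r$ be the guesses made in the bin during the first $m$ trials of this run, and let $g_{r+1}$ be the resulting value of $\bar h_i$.

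Any one number lies in $(a_j/2,L^3a_j]$ for at most $1+\log_4(2L^3)\le2\log L$ values of $j$. So, for at least $L/2$ values of $j$, this interval contains none of $g_1,\dots,g_{r+1}$. Let $v_i=a_j$ for such a $j$. There are two cases.

- If $g_1,\dots,g_r$ are all at most $a_j/2$, then the algorithm gets the same answers as when $v_i=1$. Thus $\bar h_i=g_{r+1}$, and $|\bar h_i-v_i|\ge v_i/2$.
- Otherwise, the first of these guesses that exceeds $a_j/2$ is actually made. It exceeds $L^3a_j$, so its loss is at least $(L^3-1)v_i$.

Let $\Lambda_i$ be the total loss in bin $i$ during the first $m$ trials. We have shown that (9) applies with $Z_i=2|\bar h_i-v_i|+\Lambda_i/(L^3-1)$. Hence
$$\frac1{16}\le\frac{2n(R+1)}m+\frac{(R+1)(1+\ln m)}{L^3-1}.$$
The last term is $O(1/\log m)$, so $R+1\ge m/(64n)$ for large $m$. □

## A Proof of Lemma 1

Let $D$ be the distribution of $x$, and let $Q$ be its quantile function. Attach to each point $x$ an independent $\xi$, uniform on $(0,1)$, and put
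$$u=D((-\infty,x))+\xi D(\{x\}).$$
Then $u$ is uniform on $(0,1)$, and $x=Q(u)$ almost surely [12]. The order of the $u$'s almost surely agrees with the lexicographic order of the pairs $(x,\xi)$. An order-based algorithm can therefore be run on the examples $(u_t,y_t)$ without knowledge of $D$.

Since $Q$ is nondecreasing, $f\circ Q$ has variation no larger than that of $f$, and it is nondecreasing if $f$ is. Its error on $(u,y)$ equals the error of $f$ on $(x,y)$. So the guarantees for the uniform distribution apply to this run.

The resulting hypothesis is a function $h(x,\xi)$ with at most $m+1$ constant pieces in $\xi$ for each $x$. Output $x\mapsto\int_0^1h(x,\xi)\,d\xi$. This can be evaluated in polynomial time, and by Jensen's inequality its error is no larger than that of $h$. □
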